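\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sc}{\mathbb{S}^1}
\newcommand{\K}{\mathcal{K}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Predicting sparse circle maps from one short orbit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Krahmer, K\"uhn and Sissouno gave recovery guarantees for circle maps described by $s$-sparse trigonometric polynomials of degree $N$. Their proof treats the observed states as independent. We show that, for expanding maps of bounded distortion, $O(s\log N)$ consecutive states of one deterministic orbit suffice for exact recovery by $\ell_1$-minimization. With noise, the same number of observations, at arbitrary times, yields their error bound for the Lasso followed by a few convex projections. Thus the dependence along the orbit costs only a constant factor, although the rows of the measurement matrix can stay correlated for about $\log N$ steps.
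\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The law governing a dynamical system often has to be inferred from one recorded time series. After expanding the law in a known basis, $M$ observations lead to a linear model
\begin{equation}\label{eq:lin}
y=Ga^*+\eta\,,
\end{equation}
in which $a^*$ holds the unknown coefficients, the rows of $G$ hold the values of the basis functions at the observed states, and $\eta$ is Gaussian noise of variance $\sigma^2$. If only a few basis functions are active, as proposed in \cite{BPK,Wang}, compressed sensing \cite{FR} suggests that a short record should be enough. This is known when the system can be restarted from independent random states \cite{STW}.

Krahmer, K\"uhn and Sissouno \cite{KKS} posed the problem for a single trajectory of a circle map that is described by an $s$-sparse trigonometric polynomial of degree $N$. Their main theorem assumes that the invariant density is bounded below by $\xi\gtrsim\sqrt{s/N}$. It states that the Lasso has $\ell_1$-error $O(\xi^{-1}s\sigma\sqrt{\log N/M})$ with probability $1-N^{-1}$ once
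\begin{equation}\label{eq:KKS}
M\gtrsim \frac{s\log N}{\xi^{3/2}}\,\log\Big(\frac{s\log N}{\xi^{3/2}}\Big)\,.
\end{equation}
The proof combines the Lasso bounds of \cite{BRT} with the restricted eigenvalue estimate of \cite{RZ}. The latter requires independent rows, so the argument covers independent draws from the invariant measure.

Along an orbit, however, only the initial state is random, and even strong chaos leaves a long memory in $G$. For the doubling map, the entry of frequency $2^k$ at time $t$ equals the entry of frequency $1$ at time $t+k$, so rows as far as $\log_2N$ steps apart share entries. The usual remedy is to keep one state in every $C\log N$. This multiplies the required length of the orbit by $\log N$.

In this paper we show that this loss can be avoided. For expanding maps, $M\gtrsim s\log N$ states of one orbit, taken at consecutive or any other prescribed times, give exact recovery without noise and the error bound of \cite{KKS} with noise. The second logarithm in \eqref{eq:KKS} thus disappears together with the independence assumption. As a guarantee for the model \eqref{eq:lin}, the order $s\log N$ is optimal for $2\le s\le\sqrt N$. The proof also covers general mixing maps observed at well separated times, as well as independent states.

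For independent samples, exact recovery of a fixed signal from $O(s\log N)$ values goes back to \cite{CRT,Rau}. Cand\`es and Plan \cite{CP} added stability under noise, with a polylogarithmic loss in the error, and \cite{KG} treats anisotropic rows. Restricted isometry estimates avoid this loss, at the price of $s\log^2s\log N$ samples in general bounded systems \cite{BDJR} and, by a recent result, $s\log s\log(N/s)$ samples for the discrete Fourier transform \cite{BIK}. For dependent data, the guarantees of \cite{TW,HSTW} concern outliers in overdetermined systems. The bounds for Markov chain sampling in \cite{CCKW} and for mixing network dynamics in \cite{PRS} are quadratic in the sparsity. Independent blocks of rows are analyzed in \cite{BBW} in terms of a block coherence, and sparse regression with mixing design is studied in \cite{FJL}. To our knowledge, the order $s\log N$ for the trigonometric system was not known even along orbits of the doubling map.

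We build on the golfing scheme of Gross \cite{Gro,CP} and on standard couplings \cite{Ber,DP,KKM}. Two further ideas remove the cost of the memory. First, we exchange the roles of states and frequencies. For a frequency drawn from any large fixed set, the values of the basis function along a piece of orbit behave almost like independent variables. We prove this with Riesz products, as in Rudin's inequality \cite{Rud}. Second, we drop the rare states whose rows are strongly correlated with their neighbors. The resulting bias is controlled by a fixed quadratic form of bounded trace, which the golfing scheme can absorb.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Statement of problem}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $\Sc=\mathbb{R}/\mathbb{Z}$, $\Omega=\{-N,\dots,N\}$ and $\Phi_n(x)=e^{2\pi \mathrm{i}nx}$. For $v\in\C^\Omega$ write $p_v=\sum_nv_n\Phi_n$, so that $\langle z,v\rangle=\sum_nz_n\bar v_n=\int p_z\overline{p_v}\,dx$. We study the iteration
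\begin{equation}\label{eq:map}
x_{t+1}=f(x_t)\,,\qquad f(x)=d\cdot x+g(x)\bmod 1\,,
\end{equation}
where the degree $d\in\mathbb{Z}$ is known, $g=p_{a^*}$ is real, and $a^*$ has at most $s$ nonzero entries at unknown positions. The formulation in \cite{KKS} corresponds to $d=0$ and $0<g<1$. Such a map misses an arc, on which every invariant density vanishes. Including the degree makes a positive lower bound on the density possible and leaves the linear model unchanged.

The data are states $X_1,\dots,X_M$ together with
\[
y_m=g(X_m)+\eta_m\,,\qquad m=1,\dots,M\,,
\]
where the $\eta_m$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of the states. This is \eqref{eq:lin} with $G_{m,n}=\Phi_n(X_m)$. As in \cite{KKS}, the noise affects $y$ and not $G$. If $0\le g<1$, then $g(x_t)$ is the fractional part of $x_{t+1}-d\cdot x_t$, so noiseless data can be read off the orbit.

\begin{definition}
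Let $\Lambda>1$ and $D\ge1$. A $C^2$ circle map $f$ is \emph{$(\Lambda,D)$-expanding} if $|f'|\ge\Lambda$ and $|f''|\le D|f'|^2$ everywhere.
\end{definition}

For example, \eqref{eq:map} is $(4/3,9/4)$-expanding whenever $d\ge2$, $|g'|\le d/3$ and $|g''|\le d^2$. This restricts the size of the coefficients but not their positions. An expanding map has a unique absolutely continuous invariant probability measure, and we recall in the proof of Lemma~\ref{le:couple} that its density is at least $e^{-D\Lambda/(\Lambda-1)}$.

For any map with an invariant probability measure $d\nu=h\,dx$, set
\[
\alpha(T)=\sup\big\{|\nu(I\cap f^{-T}B)-\nu(I)\nu(B)|:\ I\text{ an arc},\ B\text{ a Borel set}\big\}.
\]
Let $x_0$ have law $\nu$ and let $0\le t_1<\dots<t_M$ be fixed integers. We consider three sampling models, of which the first is our main concern.
\begin{enumerate}
\item[(S1)] The map is $(\Lambda,D)$-expanding, $X_m=x_{t_m}$, and the times are arbitrary. We put $\xi=e^{-D\Lambda/(\Lambda-1)}$ and let $\tau$ be the largest number of times $t_m$ in an interval of length $\log N$.
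\item[(S2)] We have $h\ge\xi>0$, $X_m=x_{t_m}$ and $t_{m+1}-t_m\ge T$, where $\alpha(T)\le c\,\xi N^{-6}$ for a small absolute constant $c$. We put $\tau=1$.
\item[(S3)] We have $h\ge\xi>0$, and the $X_m$ are independent with law $\nu$. We put $\tau=1$.
\end{enumerate}

Ergodicity and a lower bound on $h$ alone do not make $G$ well conditioned. For an irrational rotation by $\vartheta$ we have $h=1$, but Dirichlet's theorem gives $1\le n\le N$ with $\operatorname{dist}(n\vartheta,\mathbb Z)\le1/N$. The $2$-sparse polynomial $\Phi_n-\Phi_n(x_0)\Phi_0$ then has modulus at most $2\pi M/N$ on $x_0,\dots,x_{M-1}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Loss estimates for circle maps along an orbit}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For noiseless data we use basis pursuit,
\begin{equation}\label{eq:BP}\tag{BP}
\min_{a\in\C^\Omega}\|a\|_1\quad\text{subject to}\quad Ga=y\,.
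\end{equation}
For noisy data, put $J=\lceil\log_2(2s)\rceil\le s$ and cut $\{1,\dots,M\}$ into consecutive batches $I_1,\dots,I_J,I_0$, in this order, of sizes
\[
M_j=\Big\lfloor\frac M4\Big(2^{-j}+\frac1J\Big)\Big\rfloor\quad(1\le j\le J)\,,\qquad M_0=M-\sum_{j=1}^JM_j\ge\frac M2\,.
\]
Let $A_j$ and $y^{(j)}$ consist of the rows of $G$ and $y$ in $I_j$, divided by $\sqrt{M_j}$, and set
\[
\lambda_j=8\sigma\sqrt{\frac{\log N}{M_j}}\,,\qquad\lambda=4\lambda_0\,.
\]
On the batch $I_0$ we solve the Lasso \cite{Tib},
\begin{equation}\label{eq:L}\tag{L}
a_L\in\arg\min_a\Psi(a)\,,\qquad\Psi(a)=\|y^{(0)}-A_0a\|_2^2+2\lambda\|a\|_1\,.
\end{equation}
The other batches refine $a_L$, going backwards in time.

\begin{definition}\label{def:est}
For a constant $C_0$, consider the closed convex sets
\begin{align*}
\K_0&=\{a:\ \Psi(a)\le\Psi(a_L)+C_0\lambda^2s/\xi\}\,,\\
\K_j&=\{a\in\K_0:\ \|A_j^*(y^{(j)}-A_ja)\|_\infty\le\lambda_j\}\,,\qquad 1\le j\le J\,.
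\end{align*}
Set $a^{(J+1)}=a_L$. For $j=J,\dots,1$ let $a^{(j)}$ be the Euclidean projection of $a^{(j+1)}$ onto $\K_j$, or $a^{(j+1)}$ if $\K_j$ is empty. The \emph{projected Lasso} is $\hat a=a^{(1)}$.
\end{definition}

The constraints are those of the Dantzig selector \cite{CT}. Successive projections on fresh data are familiar from the randomized Kaczmarz method \cite{SV}, and growing batches from multistage stochastic approximation \cite{JKT}. Our main result is as follows.

\begin{theorem}\label{thm:main}
There are constants $C_0,C_1,C_2$, depending only on $\Lambda$ and $D$ in (S1) and absolute in (S2) and (S3), with the following property. Let $N\ge2$, $1\le s\le N$ and $N^{-1}\le\delta\le\frac12$. Suppose that the map \eqref{eq:map} is sampled according to one of (S1)--(S3), with
\begin{equation}\label{eq:M}
M\ge C_1\,\frac s\xi\Big(\log N+\big(\tau+\log(2s)\big)\log\frac1\delta\Big)\,.
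\end{equation}
Then the following holds with probability at least $1-\delta$. If $\sigma=0$, then $a^*$ is the unique solution of \eqref{eq:BP}. If $\sigma>0$, then
\begin{equation}\label{eq:err}
\|\hat a-a^*\|_2\le\frac{C_2\,\sigma}{\xi}\sqrt{\frac{s\log N}M}\,,\qquad
\|\hat a-a^*\|_1\le\frac{C_2\,s\sigma}{\xi}\sqrt{\frac{\log N}M}\,.
\end{equation}
The second bound also holds for the error $\|\re p_{\hat a}-g\|_{A(\mathbb T)}$ of the reconstructed map in the Wiener algebra.
\end{theorem}

Since $\tau\le1+\log N$, for an expanding map it suffices to observe
\[
M\ge C(\Lambda,D)\,s\log N\,\log(1/\delta)
\]
consecutive steps. This has the same form as the bound of \cite{CP} for independent uniform samples. In (S2) and (S3), the choice $\delta=N^{-1}$ gives the error and the probability stated in \cite{KKS} from $C\xi^{-1}s\log N\log(2s)$ samples. This improves on \eqref{eq:KKS} and needs no lower bound on $\xi$ in terms of $s/N$.

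Note that \eqref{eq:err} concerns the projected Lasso, which takes $s$ and $\xi$ as inputs. For $a_L$ itself our proof gives the prediction loss $\|A_0(a_L-a^*)\|_2^2\lesssim\xi^{-1}\sigma^2s\log N/M$, but it gives \eqref{eq:err} only with an extra factor $\sqrt s$.

The proof uses $f$ only through the law of the states. It therefore applies to every real $s$-sparse polynomial sampled along an orbit of any expanding map. In this generality the sample size has the optimal order.

\begin{proposition}\label{pr:lower}
Let $2\le s\le\sqrt N$, $\sigma>0$ and $K\ge1$, and let the joint law of the states be independent of $g$. Suppose that some estimator has $\ell_2$-error at most $K\sigma\sqrt{s\log N/M}$ with probability at least $\frac12$, for every real $s$-sparse $g$. Then $M\ge c_Ks\log N$, where $c_K>0$ depends only on $K$.
\end{proposition}

This is a statement about the linear model. It does not restrict methods that exploit the exact nonlinear relations between the states.

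%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem 1}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Fix a set $S\subset\Omega$ of size $s$ that contains the support of $a^*$, and let $q=\lceil\log(1/\delta)\rceil+3\ge4$. We write $v_F$ for the vector that agrees with $v$ on $F$ and vanishes elsewhere. For a positive semidefinite matrix $Q$ on $\C^S$ put
\[
\|v\|_Q=\langle Qv_S,v_S\rangle^{1/2}\,,\qquad[v]_Q=\|v\|_Q+\|v_{S^c}\|_1/\sqrt s\,.
\]
We call $Q$ \emph{admissible} if it is deterministic and $\tr Q\le1$.

We first treat an idealized sample. Let $\tau_0,\Gamma\ge1$. Random points $X_1,\dots,X_m$ form a \emph{block sample} if their indices are partitioned into fixed blocks of size at most $\tau_0$ and the following conditions hold.
\begin{enumerate}
\item[(C1)] The blocks are independent, and every $X_k$ has density $h\ge\xi$.
\item[(C2)] For every subset $E$ of a block with $|E|\ge2$ and all signs $\epsilon_k=\pm1$, the point $\sum_{k\in E}\epsilon_kX_k\in\Sc$ has a density bounded by $\Gamma\xi$.
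\end{enumerate}
By Parseval's identity, (C2) implies
\begin{equation}\label{eq:pars}
\E\Big|\sum_{n\in F}\Phi_n\Big(\sum_{k\in E}\epsilon_kX_k\Big)\Big|^2\le\Gamma\xi|F|\qquad\text{for every fixed }F\subset\Omega\,.
\end{equation}
With a block sample we associate the matrix $A=m^{-1/2}(\Phi_n(X_k))_{k,n}$ and the numbers
\[
L=\log N+\tau_0q\,,\qquad\omega=\frac{sL}{\xi m}\,,\qquad b=\frac{2\sqrt s}\xi\,,\qquad R=\sqrt{\frac{mL}\xi}+bL\,.
\]
In the next three lemmata, $C$ depends only on $\Gamma$, and $C_\rho$ only on $\Gamma$ and $\rho$. The point of the first lemma is that the block length is added to $\log N$ in $L$, whereas Bernstein's inequality for blocks would give their product.

\begin{lemma}\label{le:riesz}
For each $k$, let $c_k$ be a complex function of the points in the block of $k$, with $|c_k|\le b$ and $\E|c_k|^2\le1/\xi$. Put
\[
V=\sum_k|c_k|^2\,,\qquad Z_n=\sum_k\Big(c_k\overline{\Phi_n(X_k)}-\E\,c_k\overline{\Phi_n(X_k)}\Big)\,.
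\]
Then $\|V\|_{L^q}\le2R^2/L$, and there is a random variable $\Theta>0$ with
\[
\|\Theta\|_{L^q}\le CR\,,\qquad\sum_{n\in\Omega}(|Z_n|-\Theta)_+^q\le s\,\Theta^q\,.
\]
\end{lemma}

\begin{proof}
For a block $B$ let $V_B=\sum_{k\in B}|c_k|^2\le\tau_0b^2$. Independence and the inequality $e^x\le1+2x$ on $[0,1]$ give $\Prob(V>2m/\xi+u\tau_0b^2)\le e^{-u}$. Hence $\|V\|_{L^q}\le2m/\xi+q\tau_0b^2\le2R^2/L$.

Let $u_{k,n}=\cos(\arg c_k-2\pi nX_k)$ and $Y_{B,n}=\sum_{k\in B}|c_k|u_{k,n}$, so that $\re Z_n=\sum_B(Y_{B,n}-\E Y_{B,n})$. For $\theta>0$ define the deterministic quantity
\[
\psi_n(\theta)=2\sum_B\E\big[e^{-\theta^2V_B}\cosh(\theta Y_{B,n})-1+\theta^2V_B\big]\,.
\]
With $\chi(x)=e^x-1-x\ge0$, the contribution of $B$ to $\psi_n(\theta)$ is
\[
\E\chi(\theta Y_{B,n}-\theta^2V_B)+\E\chi(-\theta Y_{B,n}-\theta^2V_B)\,.
\]
Since $\log x\le x-1$, it dominates $\log\E\exp(\pm\theta(Y_{B,n}-\E Y_{B,n})-\theta^2V_B)$ for both signs. Markov's inequality therefore gives
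\begin{equation}\label{eq:chern}
\Prob\big(|\re Z_n|>\theta V+(\psi_n(\theta)+u)/\theta\big)\le2e^{-u}\,.
\end{equation}

We now average $\psi_n$ over a fixed nonempty set $F\subset\Omega$. By convexity, $e^{xu}\le\cosh(x)(1+u\tanh x)$ for $|u|\le1$. Together with $\cosh x\le e^{x^2}$ this yields
\[
e^{-\theta^2V_B}\cosh(\theta Y_{B,n})\le1+\sum_{\substack{E\subset B\\|E|\ge2\text{ even}}}\ \prod_{k\in E}u_{k,n}\tanh(\theta|c_k|)\,.
\]
Let $U_E=|F|^{-1}\big|\sum_{n\in F}\prod_{k\in E}u_{k,n}\big|\le1$. Expanding the cosines into exponentials, and noting that $\arg c_k$ does not depend on $n$, we get $\|U_E\|_{L^2}\le\sqrt{\Gamma\xi/|F|}$ from \eqref{eq:pars}. Apply the Cauchy--Schwarz inequality either to two of the $c_k$, or to one of them and $U_E$. This gives
\[
\E\Big[U_E\prod_{k\in E}|c_k|\Big]\le\frac{b^{|E|-2}}\xi\min\Big\{1,\,2\sqrt{\Gamma s/|F|}\Big\}\,.
\]
Moreover $\sum_{E\subset B,\,|E|\ge2}\theta^{|E|}b^{|E|-2}\le\frac12\theta^2|B|^2e^{\tau_0\theta b}$ and $\sum_B|B|^2\le\tau_0m$. Thus
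\begin{equation}\label{eq:avg}
\frac1{|F|}\sum_{n\in F}\psi_n(\theta)\le\frac{\theta^2m}\xi\Big(2+\tau_0e^{\tau_0\theta b}\min\Big\{1,\,2\sqrt{\Gamma s/|F|}\Big\}\Big)\,.
\end{equation}

Let $i_*=\lceil\log|\Omega|\rceil$ and $\theta_i=(i+q)/R$ for $0\le i\le i_*$. Then $\tau_0\theta_ib\le(i+q)/q\le1+i/4$. If $i=0$ or $|F|\ge se^i$, the right side of \eqref{eq:avg} at $\theta=\theta_i$ is at most
\[
\theta_i\,\frac m{\xi R}\,(i+q)\big(2+2e\sqrt\Gamma\,\tau_0e^{-i/4}\big)\le C'\theta_i\frac{mL}{\xi R}\le C'\theta_iR\,,
\]
where $C'$ depends only on $\Gamma$. Hence the deterministic sets $F_i=\{n:\psi_n(\theta_i)>C'\theta_iR\}$ satisfy $F_0=\emptyset$ and $|F_i|<se^i$.

Let $i(n)$ be the largest $i\le i_*$ with $n\notin F_i$. At most $se^{i+1}$ frequencies have $i(n)=i$. By \eqref{eq:chern} with $\theta=\theta_{i(n)}$, for $u\ge0$,
\[
\sum_n\Prob\big(|\re Z_n|>\theta_{i_*}V+(C'+2+u)R\big)\le\sum_{i\ge0}2se^{i+1}e^{-(i+q)(2+u)}\le Cse^{-qu}\,.
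\]
Multiplying the $c_k$ by $-\mathrm i$ gives the same bound for the imaginary parts. Put $\Theta_0=2\theta_{i_*}V+2(C'+2)R$. As $\theta_{i_*}\le CL/R$, we have $\|\Theta_0\|_{L^q}\le CR$. Integrating the tail bound gives $\E\sum_n(|Z_n|-\Theta_0)_+^q\le Cs(2R)^qq!/q^q$. We can therefore take
\[
\Theta=\Theta_0+\Big(\frac1s\sum_n(|Z_n|-\Theta_0)_+^q\Big)^{1/q}.\qedhere
\]
\end{proof}

The next lemma is one step of the golfing scheme. It yields a contraction even if $\omega$ is large.

\begin{lemma}\label{le:step}
Let $0<\rho<1$, and consider a block sample of size $m\ge\max\{C_\rho sq/\xi,\,8q\tau_0\}$. There is an admissible $Q$ with the following property. For each fixed $z\in\C^\Omega$ with $\|z\|_1\le2\sqrt s\|z\|_2$ there are a random $2s$-sparse vector $z'$ and a random variable $W\ge0$ with $\|W\|_{L^q}\le1$ such that $\|z'\|_2\le\rho W\|z\|_2$ and, for all $v\in\C^\Omega$,
\begin{equation}\label{eq:step}
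|\langle z-z',v\rangle|\le C_\rho W\|z\|_2(1+\omega)^{3/2}\big(\xi^{-1/2}\|Av\|_2+\sqrt\omega\,[v]_Q\big)\,.
\end{equation}
Both $z'$ and $W$ are measurable functions of $z$ and the sample.
\end{lemma}

\begin{proof}
Assume $\|z\|_2=1$. Let $\kappa\in(0,1)$ be a constant to be chosen in terms of $\rho$ and $\Gamma$, and put $\ell=\kappa^2\xi m/q$. By the assumption on $m$ we have $\ell\ge s$. Let $\phi_k=(\overline{\Phi_n(X_k)})_{n\in S}$. Call an index $k$ in a block $B$ \emph{bad} if $\sum_{l\in B\setminus\{k\}}|\langle\phi_k,\phi_l\rangle|>\ell$, and \emph{good} otherwise. By \eqref{eq:pars} and Chebyshev's inequality,
\[
\Prob(k\text{ bad})\le\frac{\tau_0^2\Gamma\xi s}{\ell^2}\le\frac{\mu^2\xi}s\,,\qquad\text{where }\mu=\frac{\sqrt\Gamma\,\omega}{\kappa^2}\,.
\]
Hence the formula
\[
\|v\|_Q^2=\frac1{\mu^2\xi m}\sum_k\E\big[\mathbf 1_{k\text{ bad}}\,|p_{v_S}(X_k)|^2\big]
\]
defines an admissible $Q$, which does not depend on $z$.

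Set $c_k=\mathbf 1_{k\text{ good}}\,p_z(X_k)/h(X_k)$. These weights satisfy the assumptions of Lemma~\ref{le:riesz}. For a union of blocks $H$, let $Z^H$ be the vector $Z$ of that lemma with the sum restricted to $k\in H$. By Gershgorin's theorem, the Gram matrix of the good $\phi_k$ in one block has norm at most $s+\ell\le2\ell$. So $\|\sum_{k\in B}c_k\phi_k\|_2^2\le2\ell V_B$, and independence gives $\E\|Z_S^H\|_2^2\le2\ell|H|/\xi$ for fixed $H$.

Since $m\ge8q\tau_0$, we can fix disjoint unions of blocks $H_1,\dots,H_{4q}$, each of size at least $m/(8q)$. The variables $\|Z_S^{H_i}\|_2/|H_i|$ are independent, with second moments at most $16\kappa^2$. Let $U$ be the $2q$-th smallest of them, and let $H$ be the union of the $2q$ sets with the smallest values. Then
\[
|H|\ge m/4\,,\qquad\|Z_S^H\|_2\le|H|\,U\,,\qquad\Prob(U>4\kappa u)\le(2/u)^{4q}\quad(u\ge1)\,.
\]
In particular $\|U\|_{L^q}\le C\kappa$. There are at most $16^q$ possible values of $H$. Apply Lemma~\ref{le:riesz} to each of them, with the other weights set to zero, and let $\Theta$ be the maximum of the resulting variables. Then $\|\Theta\|_{L^q}\le CR$ and $\sum_n(|Z_n^H|-\Theta)_+^q\le s\Theta^q$.

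Put $\zeta=\sqrt sR/m=\sqrt\omega+2\omega$ and $K=2+\zeta/\kappa$, and let $F=\{n\notin S:|Z_n^H|>K\Theta\}$. For $n\in F$ we have $|Z^H_n|-\Theta\ge\max\{(K-1)\Theta,|Z_n^H|/2\}$. Thus $|F|\le s$ and, as $q\ge4$,
\[
\|Z_F^H\|_2^2\le4\big((K-1)\Theta\big)^{2-q}s\Theta^q\le\frac{4s\Theta^2}{(K-1)^2}\le\Big(\frac{2\kappa m\Theta}R\Big)^2\,.
\]
Define $z'=-Z^H_{S\cup F}/|H|$ and $W_0=1+U/\kappa+\Theta/R+\sqrt{VL}/R$. Then $\|z'\|_2\le8\kappa W_0$, and $\|W_0\|_{L^q}\le C''$ with $C''$ independent of $\kappa$. We choose $W=W_0/C''$ and $\kappa=\rho/(8C'')$.

It remains to prove \eqref{eq:step}. For every $k$, Parseval's identity gives
\[
\langle z,v\rangle=\E\big[c_k\overline{p_v(X_k)}\big]+\beta_k\,,\qquad\beta_k=\E\big[\mathbf 1_{k\text{ bad}}\,(p_z\overline{p_v}/h)(X_k)\big]\,.
\]
Summing over $k\in H$, we obtain
\[
|H|\,\langle z-z',v\rangle=\sum_{k\in H}c_k\overline{p_v(X_k)}-\big\langle Z^H_{(S\cup F)^c},v\big\rangle+\sum_{k\in H}\beta_k\,.
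\]
After division by $m$, the first two terms are bounded in modulus by
\begin{align*}
\sqrt{V/m}\,\|Av\|_2&\le W_0(1+2\sqrt\omega)\,\xi^{-1/2}\|Av\|_2\,,\\
K\Theta\|v_{S^c}\|_1/m&\le W_0K\zeta\,[v]_Q\,.
\end{align*}
For the third we use the Cauchy--Schwarz inequality, the identity $\E(|p_z|^2/h)(X_k)=1$, and $|p_v|\le|p_{v_S}|+\|v_{S^c}\|_1$. They give
\[
\frac1m\sum_k|\beta_k|\le\Big(\frac1{\xi m}\sum_k\E\big[\mathbf 1_{k\text{ bad}}|p_v(X_k)|^2\big]\Big)^{1/2}\le\mu\,[v]_Q\,.
\]
Since $|H|\ge m/4$ and $K\zeta+\mu\le C_\rho\sqrt\omega(1+\omega)^{3/2}$, the claim follows.
\end{proof}

Iterating this step gives our substitute for the restricted eigenvalue condition.

\begin{lemma}\label{le:trace}
Let $Q$ be admissible, and consider a block sample of size $m\ge C\xi^{-1}s(L+q\log(2s))$. With probability at least $1-e^{-q}$,
\[
\|v\|_Q\le C_3\,\xi^{-1/2}\|Av\|_2+\frac{\|v_{S^c}\|_1}{10\sqrt s}\qquad\text{for all }v\in\C^\Omega\,,
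\]
where $C_3$ depends only on $\Gamma$.
\end{lemma}

\begin{proof}
Let $\rho=1/220$. Since $J\tau_0\le m/2$, there are $J$ disjoint unions of blocks, the $j$-th of size at least $\frac m4(2^{-j}+1/J)$. For large $C$, each satisfies the assumptions of Lemma~\ref{le:step}, and $\omega\le1$. Let $Q_j$ be the corresponding admissible matrices, and put
\[
Q_*=Q+\frac1s\,\mathrm{Id}+\sum_{j=1}^J4^{-j}Q_j\,.
\]
Then $\tr Q_*\le3$, $[v]_{Q_j}\le2^j[v]_{Q_*}$ and $\|v\|_2\le\sqrt s\,[v]_{Q_*}$. Passing to the $j$-th subsample multiplies $\omega$ and $\|Av\|_2^2$ by at most $2^{j+2}$.

Fix $z_0=z$ supported in $S$. Apply Lemma~\ref{le:step} to $z_{j-1}$ and the $j$-th subsample, conditionally on the previous subsamples, and call the outcome $z_j,W_j$. Then $W_j\|z_{j-1}\|_2$ and $\|z_j\|_2/\rho$ both have $L^q$-norm at most $\rho^{j-1}\|z\|_2$. As $\sqrt s\rho^{J-1}\le1$, the variable
\[
W(z)=\frac1{16}\sum_{j=1}^J8^jW_j\|z_{j-1}\|_2+\frac{\sqrt s}\rho\|z_J\|_2
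\]
satisfies $\|W(z)\|_{L^q}\le2\|z\|_2$. Sum \eqref{eq:step} over $j$ and add $|\langle z_J,v\rangle|\le\sqrt s\|z_J\|_2[v]_{Q_*}$. For all $v$, this gives
\begin{equation}\label{eq:golf}
|\langle z,v\rangle|\le W(z)\big(C_\rho\,\xi^{-1/2}\|Av\|_2+(C_\rho\sqrt\omega+\rho)[v]_{Q_*}\big)\,.
\end{equation}
For large $C$ we have $C_\rho\sqrt\omega\le\rho$.

Since $Q_*$ is deterministic, we can write $Q_*=\sum_iw_iw_i^*$ with fixed vectors $w_i$ supported in $S$ and $\sum_i\|w_i\|_2^2\le3$. By Minkowski's inequality in $L^{q/2}$, the variable $(\sum_iW(w_i)^2)^{1/2}$ has $L^q$-norm at most $2\sqrt3$. It is therefore at most $10$ with probability at least $1-e^{-q}$. On this event, \eqref{eq:golf} applied to all $w_i$ gives
\[
\|v\|_{Q_*}\le10\,C_\rho\,\xi^{-1/2}\|Av\|_2+\tfrac1{11}\big(\|v\|_{Q_*}+\|v_{S^c}\|_1/\sqrt s\big)\,.
\]
Rearranging and using $\|v\|_Q\le\|v\|_{Q_*}$ completes the proof.
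\end{proof}

We return to the dynamical system. From now on, constants have the dependence stated in Theorem~\ref{thm:main}.

\begin{lemma}\label{le:couple}
Let $\varepsilon>0$. Assume \eqref{eq:M} with $C_1$ large in terms of $\varepsilon$, and in (S2) let $c$ be small in terms of $\varepsilon$. On an enlarged probability space there are block samples $\tilde X^{(0)},\dots,\tilde X^{(J)}$ of sizes $m_j\ge M_j/C$, with $\Gamma\le C$, $\tau_0\le C_\varepsilon\tau$ and matrices $\tilde A_j$, such that the following holds.
\begin{enumerate}
\item[(a)] For $j\ge1$, the sample $\tilde X^{(j)}$ is independent of the $\sigma$-algebra $\mathcal F_j$ generated by the noise and by the states and block samples of the batches $I_{j+1},\dots,I_J,I_0$.
\item[(b)] With probability at least $1-1/(10N)$, for all $j$ and $v$,
\[
\|\tilde A_jv\|_2\le C\|A_jv\|_2+\varepsilon\sqrt\xi\,\|v\|_1/s\,.
\]
\end{enumerate}
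Here $C$ does not depend on $\varepsilon$.
\end{lemma}

\begin{proof}
We select $m_j\ge M_j/C$ states in each batch and replace each selected state $X$ by a point $\tilde X$ with
\begin{equation}\label{eq:close}
\E\operatorname{dist}(X,\tilde X)^2\le\varepsilon^2\xi N^{-6}/800\,.
\end{equation}
We have $|p_v(X)-p_v(\tilde X)|\le2\pi N\|v\|_1\operatorname{dist}(X,\tilde X)$. Hence (b) follows from \eqref{eq:close} by Markov's inequality for the mean squared distance in each of the $J+1\le2N$ batches.

In (S2) and (S3) we select all states and use blocks of size one, so that (C2) is void. In (S3) take $\tilde X=X$. In (S2) we use the quantile coupling, as in \cite{DP}. Regard $X=x_t$ as a point of $[0,1)$, with distribution function $P$ and conditional distribution function $P_Y$ given $Y=x_{t+T}$. With a new uniform variable $U$, the variable $U'=P_Y(X-)+U(P_Y(X)-P_Y(X-))$ is uniform and independent of $Y$, and $X=P_Y^{-1}(U')$ almost surely. So $\tilde X=P^{-1}(U')$ has law $\nu$, is independent of $Y$, and satisfies
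\[
\E|X-\tilde X|=\int_0^1\E|P_Y(u)-P(u)|\,du\le2\alpha(T)\,.
\]
This gives \eqref{eq:close}. All later states and their replacements are functions of $Y$ and of other auxiliary variables. Backward induction in time gives (C1) and (a).

For (S1) we first recall the standard mixing estimate with uniform constants, following \cite{KKM}. Cut the circle at a fixed point of $f$, which exists because $|d|\ge2$. The inverse branches $\varphi:(0,1)\to(0,1)$ of $f$ satisfy $|\varphi'|\le1/\Lambda$ and $|(\log|\varphi'|)'|\le D$. Let $\mathcal C(\beta)$ be the set of probability densities on $(0,1)$ with $\beta$-Lipschitz logarithm. Its elements lie between $e^{-\beta}$ and $e^\beta$. The operators $u\mapsto|\varphi'|\,u\circ\varphi$ and their sum, the transfer operator $\mathcal P$, turn the Lipschitz constant $\beta$ of $\log u$ into at most $\beta/\Lambda+D$. Put
\[
\beta_0=\frac{D\Lambda}{\Lambda-1}\,,\qquad\beta_1=2\beta_0-D\,,\qquad\gamma=e^{-\beta_1}\Big(1-\frac{\beta_1}{2\beta_0}\Big)\,.
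\]
If $u\in\mathcal C(2\beta_0)$, then $\mathcal Pu\in\mathcal C(\beta_1)$, and hence $(\mathcal Pu-\gamma)/(1-\gamma)\in\mathcal C(2\beta_0)$. By iteration,
\begin{equation}\label{eq:mix}
\|\mathcal P^Tu-\mathcal P^Tw\|_{L^1}\le2(1-\gamma)^T\qquad\text{for }u,w\in\mathcal C(2\beta_0)\,.
\end{equation}
In particular $h=\lim_T\mathcal P^T1\in\mathcal C(\beta_0)$, so $h\ge\xi$. A \emph{cylinder} of order $n$ is the image of an inverse branch of $f^n$, and has length at most $\Lambda^{-n}$. Given the cylinder of order $n$ that contains $x_0$, the density of $x_n$ is obtained from $h$ by $n$ of the above operators and normalization. It therefore lies in $\mathcal C(\beta_0)$.

Choose $T=\lceil C_\varepsilon\log N\rceil$ so that $\Lambda^{-2T}+(1-\gamma)^T$ is at most the right side of \eqref{eq:close}. Let $r_0$ be the least integer with $\Lambda^{r_0}\ge3$. In each batch, discard the times within $2T$ of its last time. These are at most half of the batch, since $M_j\ge M/(8J)$ is a large multiple of $\tau$. Classify the remaining times $t$ by the parity of $\lfloor t/(2T)\rfloor$ and by $t\bmod r_0$, and select the largest class. Then $m_j\ge M_j/(4r_0)$. The selected times of the batch with a common value of $\lfloor t/(2T)\rfloor$ form a block. Each block has at most $C_\varepsilon\tau$ elements, and it ends at least $2T$ steps before every later block and every later batch.

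Consider one block. By stationarity we may call its first time $0$ and its last time $n$. Let $\Pi$ be the cylinder of order $n+T$ that contains $x_0$, and let $Y=x_{n+2T}$. By \eqref{eq:mix}, the joint law of $(\Pi,Y)$ is within total variation distance $(1-\gamma)^T$ of the product of its marginals. Berbee's lemma \cite{Ber} states that one can then construct, from $(\Pi,Y)$ and a new uniform variable, a copy $\tilde\Pi$ of $\Pi$ that is independent of $Y$ and satisfies $\Prob(\tilde\Pi\ne\Pi)\le(1-\gamma)^T$. With another new uniform variable, draw $\tilde x_0$ from $\nu$ conditioned on $\tilde\Pi$. Then $\tilde x_0$ has law $\nu$ and is independent of $Y$. Replace each $x_t$ in the block by $\tilde x_t=f^t(\tilde x_0)$. If $\tilde\Pi=\Pi$, these two points share a cylinder of order $T$, which gives \eqref{eq:close}. Properties (C1) and (a) follow as in (S2).

To check (C2), let $t$ be the last time in $E$ and condition on the cylinder of order $t$ that contains $\tilde x_0$. Then $u=\tilde x_t$ has density at most $e^{\beta_0}$, and $\tilde x_{t-ir_0}$ is a function of $u$ with derivative at most $3^{-i}$ in modulus. So the signed sum is a monotone function of $u\in(0,1)$ whose derivative has modulus between $\frac12$ and $\frac32$. It takes each value modulo $1$ at most twice, and its density is thus at most $4e^{\beta_0}$. This is (C2) with $\Gamma=4e^{2\beta_0}$.
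\end{proof}

We apply Lemma~\ref{le:couple} with $\varepsilon=1/(20C_3)$, which is possible because $\Gamma$ does not depend on $\varepsilon$. For large $C_1$, the sample $\tilde X^{(0)}$ satisfies the assumption of Lemma~\ref{le:trace}. For $j\ge1$, the sample $\tilde X^{(j)}$ has $\omega\le2^j$ and satisfies the assumptions of Lemma~\ref{le:step} with $\rho=1/64$. Let $Q_j$ now denote the matrix that Lemma~\ref{le:step} provides for it. Let $w$ be the complex sign vector of $a^*$, with zeros off the support, and define the admissible matrix
\[
Q=\frac13\Big(\frac{ww^*}s+\frac{\mathrm{Id}}s+\sum_{j=1}^J4^{-j}Q_j\Big)\,.
\]
For all $v$ we then have
\begin{equation}\label{eq:norms}
\begin{aligned}
|\langle w,v\rangle|&\le\sqrt{3s}\,\|v\|_Q\,,&\qquad[v]_{Q_j}&\le2^{j+1}[v]_Q\,,\\
\|v\|_2&\le\sqrt{3s}\,[v]_Q\,,&\|v\|_1&\le2s\,[v]_Q\,.
\end{aligned}
\end{equation}
We obtain the following statement about the actual measurements.

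\begin{corollary}\label{cor:G}
With probability at least $1-e^{-q}-1/(10N)$, for all $j$ and $v$,
\begin{align}
\xi^{-1/2}\|\tilde A_jv\|_2&\le C\xi^{-1/2}\|A_jv\|_2+2\varepsilon[v]_Q\,,\label{eq:G1}\\
\|v\|_Q&\le C\xi^{-1/2}\|A_0v\|_2+\tfrac29\|v_{S^c}\|_1/\sqrt s\,,\label{eq:G2}\\
\|a^*+v\|_1-\|a^*\|_1&\ge\tfrac12\|v_{S^c}\|_1-C\sqrt{s/\xi}\,\|A_0v\|_2\,.\label{eq:G3}
\end{align}
\end{corollary}

\begin{proof}
Lemma~\ref{le:couple}(b) and \eqref{eq:norms} give \eqref{eq:G1}. Inserting this into Lemma~\ref{le:trace} for $\tilde X^{(0)}$ and rearranging gives \eqref{eq:G2}. The left side of \eqref{eq:G3} is at least $\|v_{S^c}\|_1-|\langle w,v\rangle|$, and $\frac29\sqrt3<\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event of Corollary~\ref{cor:G}. Let $\sigma=0$ and let $a^*+v$ solve \eqref{eq:BP}. Then $A_0v=0$, so \eqref{eq:G3} gives $v_{S^c}=0$. Now \eqref{eq:G2} and \eqref{eq:norms} give $v=0$.

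Let $\sigma>0$ and $e^{(j)}=y^{(j)}-A_ja^*$. Let $P_S$ be the orthogonal projection onto the span of the columns of $A_0$ indexed by $S$. Given the states, $\Prob(|\langle e^{(j)},u\rangle|>\lambda_j)\le4N^{-16}$ whenever $\|u\|_2\le1$. A union bound over at most $5N^2$ vectors shows that, outside an event of probability $1/(10N)$,
\[
\|P_Se^{(0)}\|_2\le\lambda_0\sqrt s\,,\qquad\|A_0^*(\mathrm{Id}-P_S)e^{(0)}\|_\infty\le\lambda_0\,,\qquad\|A_j^*e^{(j)}\|_\infty\le\lambda_j
\]
for $1\le j\le J$. Assume these bounds as well. Then $|\langle e^{(0)},A_0v\rangle|\le\lambda_0(\sqrt s\|A_0v\|_2+\|v_{S^c}\|_1)$. With \eqref{eq:G3} and $\xi\le1$ we get, for all $v$,
\begin{align*}
\Psi(a^*+v)-\Psi(a^*)&\ge\|A_0v\|_2^2+\tfrac\lambda2\|v_{S^c}\|_1-C\lambda\sqrt{s/\xi}\,\|A_0v\|_2\\
&\ge\tfrac12\|A_0v\|_2^2+\tfrac\lambda2\|v_{S^c}\|_1-C_0\lambda^2s/\xi\,.
\end{align*}
This fixes $C_0$. It follows that $a^*\in\K_0$, and hence $a^*\in\K_j$ for all $j$. It also follows that $\|A_0v\|_2^2+\lambda\|v_{S^c}\|_1\le4C_0\lambda^2s/\xi$ whenever $a^*+v\in\K_0$. With $r=\lambda\sqrt s/\xi$, inequality \eqref{eq:G2} now yields
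\begin{equation}\label{eq:K0}
[v]_Q\le C_4r\,,\qquad\|v\|_1\le\sqrt s\,(\|v\|_2+C_4r)\qquad\text{whenever }a^*+v\in\K_0\,.
\end{equation}

We turn to the projections. Fix $1\le j\le J$, and put $z=a^{(j+1)}-a^*$ and $v=a^{(j)}-a^*$. The vector $z$ is $\mathcal F_j$-measurable. On the whole probability space, let $W_j$ be the variable of Lemma~\ref{le:step} for $z$ and $\tilde X^{(j)}$ if $\|z\|_1\le2\sqrt s\|z\|_2$, and let $W_j=0$ otherwise. By Lemma~\ref{le:couple}(a) we have $\E[W_j^q\,|\,\mathcal F_j]\le1$, and $W_{j+1},\dots,W_J$ are $\mathcal F_j$-measurable. Thus every product $W_1\cdots W_j$ has $L^q$-norm at most one.

On the events above, $a^*$ lies in the convex set $\K_j$, so $\|v\|_2^2\le\re\langle z,v\rangle$. In particular $\|v\|_2\le\|z\|_2$. Suppose that $\|v\|_2>C_516^jr$, where $C_5\ge C_4$. By \eqref{eq:K0} we then have $\|v\|_1\le2\sqrt s\|v\|_2$ and $\|z\|_1\le2\sqrt s\|z\|_2$. Since both $a^*$ and $a^{(j)}$ lie in $\K_j$,
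\[
\|A_jv\|_2^2\le\|A_j^*A_jv\|_\infty\|v\|_1\le4\lambda_j\sqrt s\,\|v\|_2\le C2^{j/2}\xi r\|v\|_2\,.
\]
Combining Lemma~\ref{le:step} with this bound and with \eqref{eq:norms}, \eqref{eq:G1} and \eqref{eq:K0}, we find
\[
\|v\|_2^2\le W_j\|z\|_2\Big(\tfrac1{64}\|v\|_2+C4^j\sqrt{r\|v\|_2}+C8^jr\Big)\le\tfrac1{32}W_j\|z\|_2\|v\|_2\,,
\]
provided $C_5$ is large. In all cases, therefore,
\[
\|a^{(j)}-a^*\|_2\le\tfrac1{32}W_j\|a^{(j+1)}-a^*\|_2+C_516^jr\,.
\]
By \eqref{eq:norms} and \eqref{eq:K0}, $\|a_L-a^*\|_2\le\sqrt{3s}\,C_4r\le C_516^{J+1}r$. Iteration gives
\[
\|\hat a-a^*\|_2\le32\,C_5\,r\sum_{j=1}^{J+1}2^{-j}W_1\cdots W_{j-1}\,.
\]
The sum has $L^q$-norm at most one, so it exceeds $e$ with probability at most $e^{-q}$. This proves the first bound in \eqref{eq:err}, and \eqref{eq:K0} gives the second. The total probability of failure is at most $2e^{-q}+1/(5N)\le\delta$. Finally, $\|p_v\|_{A(\mathbb T)}=\|v\|_1$, and taking real parts does not increase this norm.
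\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Proposition 1}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We use the standard channel capacity argument. By decreasing $c_K$ we may assume that $N$ is large. Let $k=\lfloor s/2\rfloor$. By \cite[Lemma 10.12]{FR} there are at least $(N/(4k))^{k/2}$ subsets of $\{1,\dots,N\}$ of size $k$ whose pairwise intersections have fewer than $k/2$ elements. Draw one such set $F$ uniformly, draw independent uniform signs $\epsilon_n$, and put
\[
g(x)=2\gamma\sum_{n\in F}\epsilon_n\cos(2\pi nx)\,,\qquad\gamma=4K\sigma\sqrt{\log N/M}\,.
\]
Coefficient vectors that belong to different sets are more than $\gamma\sqrt{2k}$ apart, which exceeds twice the permitted error. So the estimator identifies $F$ with probability at least $\frac12$. By Fano's inequality, the mutual information between $F$ and $y$, given the states, is at least
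\[
\frac k4\log\frac N{4k}-\log2\ge\frac k{10}\log N\,.
\]
On the other hand, $\E\,g(x)^2\le4k\gamma^2$ for every $x$. The capacity of the Gaussian channel bounds the same information by
\[
\frac M2\log\Big(1+\frac{4k\gamma^2}{\sigma^2}\Big)\le4K\sqrt{Mk\log N}\,,
\]
where we used $\log(1+x)\le\sqrt x$. Hence $M\ge k\log N/(40K)^2$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
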